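# Sharp Limits of Input-Dependent Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-dependent randomized smoothing lets the noise scale vary with the input. Súkeník, Kuvshinov and Günnemann proved that isotropic Gaussian noise in dimension $N$ tolerates relative changes of scale only of order $N^{-1/2}$. We extend this curse of dimensionality to every log-concave noise and to matrix-valued scales, with optimal constants. For changes of volume we find the exact thresholds in every dimension. For general anisotropic changes we find the asymptotically exact threshold, which is only $\sqrt2$ times the Gaussian one. For Gaussian noise we prove a two-sided criterion that includes the distance to the adversary and gives a closed-form certified radius. Finally, we show that Student noise removes the curse for scalar scales, while no noise removes it for randomly oriented anisotropic ones.

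## 1 Introduction

Small perturbations of the input can change the prediction of a neural network. Randomized smoothing (RS) is a scalable way to rule this out with a proof (Lecuyer et al., 2019; Cohen et al., 2019). It replaces a base classifier $f$ by the classifier $g$ that returns the most likely value of $f(x+\sigma Z)$, where $Z$ is standard Gaussian. If this value has probability $p_A>1/2$, then $g$ is constant within distance $\sigma\Phi^{-1}(p_A)$ of $x$.

No single $\sigma$ suits all inputs. This motivates input-dependent RS (IDRS), with a scalar $\sigma(x)$ (Alfarra et al., 2020) or a matrix $S(x)$ (Eiras et al., 2021). The main theorem of Súkeník et al. (2022) limits the approach. To leading order, it says that $x_1$ cannot be certified from $x_0$ if
$$N\log^2\frac{\sigma(x_1)}{\sigma(x_0)}>\log\frac1{1-p_A}.\tag{1}$$
That theorem concerns one noise distribution and scalar scales, and it ignores $\|x_1-x_0\|$. One may therefore ask how much a different noise, or an anisotropic scale, can gain.

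We answer this in four steps. First, and mainly, we prove the curse with optimal constants for all log-concave noise and all positive definite scales. Second, we extend it to smoothing laws whose shape changes with the input and, for random orientations, to arbitrary noise. Third, we replace (1) by a two-sided Gaussian criterion that includes the distance. Finally, we give certificates for Student noise that do not depend on $N$. All proofs are in Appendix A.

## 2 The Curse of Dimensionality for General Noise

Let $Z$ have a density $q$ on $\mathbb R^N$, and let $S(x)$ be symmetric positive definite. The smoothed classifier returns the most likely value of $f(x+S(x)Z)$. Fix an input $x_0$ and an adversary $x_1=x_0+\delta$. Write $S_i=S(x_i)$, and let $\mathbb P_i$ and $q_i$ be the law and the density of $x_i+S_iZ$.

Fix $p_A\in(1/2,1)$ and put $p_B=1-p_A$ and $z=\Phi^{-1}(p_A)$. The worst-case probability of a competing class at $x_1$ is
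$$\xi=\sup\{\mathbb P_1(B):\mathbb P_0(B)\le p_B\}.$$
Following Súkeník et al. (2022), we call $x_1$ *certified* if $\xi<1/2$.

The eigenvalues $\lambda_1,\dots,\lambda_N$ of $S_0^{-1}S_1$ are positive. We put
$$h_i=\log\lambda_i,\qquad D=\|h\|_2,\qquad \varepsilon=\|h\|_\infty,\qquad \bar\lambda=(\lambda_1\cdots\lambda_N)^{1/N}.$$
In the scalar case $S_i=\sigma_iI$ we have $\bar\lambda=\sigma_1/\sigma_0$ and $D=\sqrt N\,|\log(\sigma_1/\sigma_0)|$.

We use three standard consequences of the Neyman–Pearson argument.

**Lemma 2.1.** *For any two densities $q_0,q_1$:*

1. $1-\xi=\max_{c\ge0}\left(\int\min(cq_0,q_1)-cp_B\right)$.
2. $4p_B(1-\xi)\le\left(\int\sqrt{q_0q_1}\right)^2$.
3. *If $\xi<1/2$, then $\mathbb P_0(B)+\mathbb P_1(B^c)>p_B$ for every $B$. In particular $\int\min(q_0,q_1)>p_B$.*

Our main result assumes no symmetry, independence or smoothness of the noise.

**Theorem 2.2 (sharp curse of dimensionality).** *Let $q$ be log-concave and suppose that $x_1$ is certified. Then:*

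1. $\displaystyle\prod_{i=1}^N\frac{4\lambda_i}{(1+\lambda_i)^2}>2p_B$.
2. $\displaystyle\frac{Q_N(p_B)}{Q_N(1/2)}<\bar\lambda<\frac{Q_N(p_A)}{Q_N(1/2)}$, *where $Q_N$ is the quantile function of the Gamma law with shape $N$.*
3. $D\le z+C\sqrt\varepsilon$, *where $C$ depends only on $p_A$.*

*Conversely, let $q(y)\propto e^{-\|y\|_1}$ and $S_1=\bar\lambda S_0$. If condition 2 holds, then every $x_1$ close enough to $x_0$ is certified. Hence neither the endpoints in 2 nor the constant $z$ in 3 can be improved.*

Part 1 is explicit. For example, at $p_A=0.999$, doubling or halving the scale in 53 eigendirections destroys the certificate for every log-concave noise. Part 3 covers many small changes, the regime relevant in high dimension. The Gaussian threshold there is $D=z/\sqrt2$ (Theorem 3.1), so no log-concave noise gains more than a factor $\sqrt2$. Table 1 evaluates part 2.

| $p_A$ | 0.9 | 0.99 | 0.999 |
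|---|---|---|---|
| MNIST ($N=784$) | 0.955 (0.946) | 0.919 (0.924) | 0.894 (0.908) |
| CIFAR10 ($N=3072$) | 0.977 (0.973) | 0.959 (0.961) | 0.945 (0.953) |
| ImageNet ($N=196608$) | 0.997 (0.997) | 0.995 (0.995) | 0.993 (0.994) |

*Table 1. Lower thresholds for $\bar\lambda$ valid for all log-concave noise, evaluated by the Wilson–Hilferty approximation. In parentheses are the thresholds of Súkeník et al. (2022) for Gaussian noise alone.*

Part 2 belongs to a family of exact results. For $\beta\ge1$ and $\nu\in(0,\infty]$, let $\psi(s)=(1+s)^{-(N+\nu)/\beta}$ if $\nu<\infty$, and $\psi(s)=e^{-s}$ if $\nu=\infty$. We say that $q$ has *type* $(\beta,\nu)$ if $q\propto\psi(U^\beta)$ for a convex $U:\mathbb R^N\to[0,\infty]$ with $\inf U=0$.

Type $(1,\infty)$ consists of all log-concave densities. Gaussian noise has type $(2,\infty)$, and Student noise with $\nu$ degrees of freedom has type $(2,\nu)$.

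**Theorem 2.3 (exact thresholds).** *Let $q$ have type $(\beta,\nu)$. Let $F$ and $Q$ be the distribution and quantile functions of the density proportional to $s^{N/\beta-1}\psi(s)$ on $(0,\infty)$. Then*
$$\xi\ge F\big(\bar\lambda^{-\beta}Q(p_B)\big)\ \text{ if }\bar\lambda\le1,\qquad \xi\ge1-F\big(\bar\lambda^{-\beta}Q(p_A)\big)\ \text{ if }\bar\lambda\ge1.$$
*Equality holds if $U$ is a norm, $S_1=\bar\lambda S_0$ and $\delta=0$. In particular, certification requires*
$$Q(p_B)<\bar\lambda^\beta Q(1/2)<Q(p_A).$$

For Gaussian noise and scalar scales these are the quantities that Súkeník et al. estimate by Chernoff's inequality, so Theorem 2.3 contains their theorem. For fixed $\beta,p_A$ and $N,\nu\to\infty$, the limit on $|\log\bar\lambda|$ is asymptotic to $z\sqrt{(1/N+1/\nu)/\beta}$. We exploit the term $1/\nu$ in Section 3.

Could it help to change the shape of the noise along with its scale? Within log-concave laws, the curse persists.

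**Theorem 2.4 (changing shape).** *Let $q_0,q_1$ be any log-concave densities, with covariances $\Sigma_0,\Sigma_1$ and overlap $\omega=\int\min(q_0,q_1)>0$. Then, for an absolute constant $C$,*
$$d(\Sigma_0,\Sigma_1):=\big\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\big\|_F\le C\log(e/\omega).$$
*In particular, certification requires $d(\Sigma_0,\Sigma_1)\le C\log(e/p_B)$.*

The order in $\omega$ is optimal. The uniform laws on $[0,1]^N$ and $[0,\omega]\times[0,1]^{N-1}$ have overlap $\omega$ and $d=2\log(1/\omega)$.

For most anisotropic changes, even convexity is unnecessary.

**Theorem 2.5 (arbitrary noise).** *Fix any density $q$, any $x_0,x_1,S_0$, and $\Lambda=\operatorname{diag}(\lambda_i)$. Let $S_1=S_0^{1/2}O\Lambda O^\top S_0^{1/2}$, where $O$ is a uniformly random orthogonal matrix. Then $x_1$ is certified with probability at most*
$$\frac1{p_B}\prod_{i=1}^N\cosh(h_i-\log\bar\lambda)^{-1/2}.$$

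On CIFAR10 with $p_A=0.999$, let half of the $h_i$ equal $0.2$ and the rest $-0.2$. The bound is then below $10^{-10}$.

## 3 How to Certify in High Dimension

For Gaussian noise and scalar scales, Súkeník et al. (2022) express $\xi$ through noncentral chi-squared functions. They report that numerical instability prevents its use on ImageNet. The next criterion is in closed form, and for scalar scales it becomes more accurate as $N$ grows.

**Theorem 3.1 (two-sided Gaussian criterion).** *Let $Z$ be standard Gaussian and let $S_0,S_1$ be diagonal. Put*
$$\Delta=\sqrt{\|S_0^{-1}\delta\|^2+2D^2},\qquad \tau=3(e^{2\varepsilon}-1)\sqrt{4+z^2}.$$

1. *If $e^{\varepsilon}\Delta+\tau<z$, then $x_1$ is certified.*
2. *If $e^{-\varepsilon}\Delta-\tau\ge z$, then $x_1$ is not certified.*

For scalar scales, the boundary of certification is thus asymptotically the ellipse
$$\|\delta\|^2/\sigma_0^2+2N\log^2(\sigma_1/\sigma_0)=z^2.$$
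Condition (1) omits the first term and has the larger number $2\log(1/p_B)$ in place of $z^2$.

Suppose now that $S(x)=\sigma(x)I$ and that $\sigma$ is $r$-semi-elastic, meaning that $\log\sigma$ is $r$-Lipschitz. Let $\mathrm{CR}$ be the supremum of those $R$ for which every pair $(x_1,\sigma_1)$ with $\|\delta\|\le R$ and $|\log(\sigma_1/\sigma_0)|\le r\|\delta\|$ is certified. Define
$$R_n=\frac{\sigma_0z}{\sqrt{1+2nr^2\sigma_0^2}},\qquad w_n=\sqrt{\frac{4+z^2}{n}}.$$

**Corollary 3.2 (closed-form radius).** *For Gaussian noise and $w_N\le1/20$,*
$$\frac{R_N}{1+6w_N}\le\mathrm{CR}\le\frac{R_N}{1-6w_N}.$$

On ImageNet with $p_A\le0.999$ we have $6w_N<0.05$.

By Theorem 2.2, an escape from the curse must leave the log-concave class. It is enough to randomize the variance. Student noise is $Z=G\sqrt{\nu/\chi}$, where $G$ is standard Gaussian and $\chi$ is an independent chi-squared variable with $\nu\in\mathbb N$ degrees of freedom.

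**Theorem 3.3 (dimension-free certificates).** *Use Student noise and scalar scales, and let $\lambda=\sigma_1/\sigma_0$. In every dimension $N$:*

1. *$x_1$ is certified if $(4p_B)^{2/\nu}\lambda^4<2\lambda^2-1-2\|\delta\|^2/(\nu\sigma_0^2)$.*
2. *If $w_\nu\le1/20$, then $\mathrm{CR}\ge R_\nu/(1+7w_\nu)$.*

So $\nu$ takes over the role of $N$. For $\nu=8$ and $p_A=0.999$, part 1 certifies all $\|\delta\|\le\sigma_0$ and all $\lambda\in[0.83,2.6]$. Gaussian noise on ImageNet requires $|\lambda-1|<0.01$ even at $\delta=0$. The cost is that $f$ must cope with a range of noise levels.

## 4 Related Work

The closest work is Súkeník et al. (2022), from which we take the certification problem and semi-elasticity. Jeong et al. (2021, Appendix B) also showed that the guarantee vanishes with growing dimension, for two fixed unequal scales and noise with i.i.d. coordinates. Later methods avoid the issue through cascades (Jeong and Shin, 2023), adaptive composition (Lyu et al., 2024), or a variance certified to be locally constant (Sun et al., 2026). Theorem 3.3 allows a continuously varying scale. Our negative results, like (1), concern certificates that use only $p_A$. They do not cover methods that probe $f$ with further distributions (Ettedgui et al., 2022).

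In convex geometry, Boedihardjo and Xie (2026) separate two log-concave laws with error $\omega$ once a normalized Frobenius distance between their covariances exceeds $C\log^2(1/\omega)\sqrt{\log N}$. The factor $\sqrt{\log N}$ comes from a variance bound that Letwin (2026) has since made dimension-free. Their distance is at most $d/2$, and they ask for the optimal dependence of the error on the covariances. Theorem 2.4 gives the optimal order in terms of $d$, although it does not assert that the separating set is quadratic, as theirs is. It is our only result that relies on the recent proofs of the slicing and Kannan–Lovász–Simonovits (KLS) conjectures. We know of no earlier source for the sharp thresholds in Theorems 2.2 and 2.3.

Several of our tools are borrowed. The midpoint estimate below is familiar from transport proofs of the Brunn–Minkowski inequality. Lemma A.1 is a sign-change argument for the star order (Barlow and Proschan, 1975), and Lehmann (1988) relates such orders to the comparison of experiments. Gamma laws are also extremal for the concentration of information content (Fradelizi et al., 2016). Theorem 2.5 uses Hunt–Stein averaging.

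Theorem 3.1 is a quantile-scale form, for Gaussian pairs, of the central limit theorem of Dong et al. (2022). Its proof combines a differential argument as in Yang et al. (2020) with a martingale coupling as in Eldan et al. (2020). Heavy tails are a known way to hide a data-dependent scale in differential privacy (Nissim et al., 2007), where Bun and Steinke (2019) use univariate Student noise. Part 1 of Theorem 3.3 is a Rényi certificate in the manner of Li et al. (2019).

## 5 Conclusions

The curse of dimensionality in IDRS affects every log-concave noise, and Laplace noise attains the best possible thresholds. Heavier tails remove the curse for scalar scales but not for randomly oriented anisotropic ones.

Two questions remain. We do not know whether Laplace noise minimizes $\xi$ among log-concave laws for every fixed spectrum $(\lambda_i)$. Our comparison is exact for equal eigenvalues and otherwise only asymptotic. We also have not run experiments, so the effect of Student noise on the accuracy of trained classifiers is untested.

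## References

- Alfarra, Bibi, Torr, Ghanem (2020). Data dependent randomized smoothing. arXiv:2012.04351.
- Bakry, Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
- Barlow, Proschan (1975). *Statistical Theory of Reliability and Life Testing.*
- Bhatia (2007). *Positive Definite Matrices.*
- Bizeul, Klartag, Lehec (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- Boedihardjo, Xie (2026). Mixture and separation of log-concave measures. arXiv:2607.17368.
- Bun, Steinke (2019). Average-case averages. *NeurIPS.*
- Cohen, Rosenfeld, Kolter (2019). Certified adversarial robustness via randomized smoothing. *ICML.*
- Dong, Roth, Su (2022). Gaussian differential privacy. *JRSS B* 84.
- Eiras et al. (2021). ANCER: Anisotropic certification via sample-wise volume maximization. arXiv:2107.04570.
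- Eldan, Mikulincer, Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
- Ettedgui et al. (2022). Towards evading the limits of randomized smoothing. arXiv:2206.01715.
- Fradelizi, Madiman, Wang (2016). Optimal concentration of information content for log-concave densities. arXiv:1508.04093.
- Jeong et al. (2021). SmoothMix. arXiv:2111.09277.
- Jeong, Shin (2023). Multi-scale diffusion denoised smoothing. arXiv:2310.16779.
- Klartag, Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA* 35.
- Lecuyer et al. (2019). Certified robustness to adversarial examples with differential privacy. *IEEE S&P.*
- Lehmann (1988). Comparing location experiments. *Ann. Statist.* 16.
- Letwin (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
- Li, Chen, Wang, Carin (2019). Certified adversarial robustness with additive noise. *NeurIPS.*
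- Lyu et al. (2024). Adaptive randomized smoothing. *NeurIPS.*
- Nissim, Raskhodnikova, Smith (2007). Smooth sensitivity and sampling in private data analysis. *STOC.*
- Súkeník, Kuvshinov, Günnemann (2022). Intriguing properties of input-dependent randomized smoothing. *ICML.* arXiv:2110.05365.
- Sun, Mao, Vechev (2026). Dual randomized smoothing. *ICLR.* arXiv:2512.01782.
- Yang et al. (2020). Randomized smoothing of all shapes and sizes. *ICML.*
- Zakai (1967). Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations. *Israel J. Math.* 5.

## A Proofs

Applying the same bijection to both laws preserves $\xi$. Passing to a marginal cannot increase it.

**Proof of Lemma 2.1.** For all $c\ge0$ and all $B$,
$$\int\min(cq_0,q_1)\le c\,\mathbb P_0(B)+\mathbb P_1(B^c),$$
with equality if $\{q_1>cq_0\}\subset B\subset\{q_1\ge cq_0\}$. Since $\mathbb P_0$ has no atoms, some such pair $(c,B)$ has $\mathbb P_0(B)=p_B$. This proves part 1 and shows that this $B$ attains $\xi$.

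If $c=0$, then $\xi=1$ and part 2 is trivial. Otherwise
$$\int\sqrt{q_0q_1}\ge\sqrt c\,p_B+(1-\xi)/\sqrt c\ge2\sqrt{p_B(1-\xi)}.$$
A set violating part 3 would have $\mathbb P_0(B)\le p_B$ and $\mathbb P_1(B)\ge p_A>1/2$. ∎

We prove Theorem 2.3 before Theorem 2.2. Both use the following comparison.

**Lemma A.1.** *Let $a>0$, and let $\psi(s)=e^{-s}$ or $\psi(s)=(1+s)^{-b}$ with $b>a$. Let $F,Q$ belong to the density proportional to $s^{a-1}\psi(s)$. Let $Y>0$ have distribution function $F_Y$ and density proportional to $s^{a-1}\psi(V(s))$. Here $V:(0,\infty)\to(-\infty,\infty]$ is convex, and nonnegative in the second case. If $F_Y(s_0)=p\in(0,1)$, then*
$$F_Y(\theta s_0)\ge F(\theta Q(p))\ \text{ for }\theta\ge1,\qquad F_Y(\theta s_0)\le F(\theta Q(p))\ \text{ for }0<\theta\le1.$$

*Proof.* The function $H(s)=F_Y(s)-F(sQ(p)/s_0)$ vanishes at $0$, $s_0$ and $\infty$. For either form of $\psi$, the derivative $H'$ has the sign of $\ell-V$ for some affine function $\ell$.

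If $V\ge\ell$ everywhere, then $H$ is monotone and hence zero. Otherwise $\{V<\ell\}$ is a nonempty interval, and convexity gives $V>\ell$ outside its closure. So $H$ strictly decreases, then strictly increases, then strictly decreases, where the outer phases may be absent. The zero $s_0$ must lie in the middle phase. Thus $H\le0$ before $s_0$ and $H\ge0$ after it. ∎

**Proof of Theorem 2.3.** For $t>0$, let $\rho(t)$ be the radius of a ball with the same volume as $\{U<t\}$. It is positive by convexity and $\inf U=0$, finite by integrability, and concave by the Brunn–Minkowski inequality. Therefore
$$u(v)=\inf\{t>0:\rho(t)>v\}$$
is convex and nondecreasing, with $u(0)=0$. The function $u(\|\cdot\|)$ is equimeasurable with $U$. Hence the symmetric decreasing rearrangement of $q$ is $q^*\propto\psi(u(\|\cdot\|)^\beta)$.

Let $Z^*\sim q^*$ and $Y=\|Z^*\|^\beta$. The density of $Y$ is proportional to $s^{N/\beta-1}\psi(V(s))$, where $V(s)=u(s^{1/\beta})^\beta$. On the interval where $V$ is finite, its right derivative at $s=v^\beta$ is $(u(v)/v)^{\beta-1}u'_+(v)$. This is nondecreasing, so $V$ is convex and Lemma A.1 applies to $Y$.

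Say that a set has *size* $s$ if it has the volume of a ball of radius $s^{1/\beta}$. Every set $E$ of size $s$ satisfies $\mathbb P(Z\in E)\le F_Y(s)$. Equality holds for a set $E_s$ consisting of a superlevel set of $q$ and, if needed, part of a level set. The map $S_0^{-1}S_1$ multiplies sizes by $\bar\lambda^\beta$.

If $\bar\lambda\le1$, choose $s$ with $F_Y(s)=p_B$, and take $B=x_1+S_1E_{\bar\lambda^{-\beta}s}$. The set $S_0^{-1}(B-x_0)$ has size $s$, so $\mathbb P_0(B)\le p_B$. Moreover,
$$\mathbb P_1(B)=F_Y(\bar\lambda^{-\beta}s)\ge F(\bar\lambda^{-\beta}Q(p_B)).$$

If $\bar\lambda\ge1$, choose $s$ with $F_Y(s)=p_A$, and take $B^c=x_0+S_0E_s$. Then $\mathbb P_0(B)=p_B$ and
$$\mathbb P_1(B^c)\le F_Y(\bar\lambda^{-\beta}s)\le F(\bar\lambda^{-\beta}Q(p_A)).$$

In the stated equality case, $q_1/q_0$ is a monotone function of $U(S_0^{-1}(y-x_0))^\beta$. This statistic has distribution function $F$ under $\mathbb P_0$ and $F(\bar\lambda^{-\beta}\,\cdot)$ under $\mathbb P_1$. The Neyman–Pearson lemma gives equality. ∎

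**Proof of Theorem 2.2.**

*Part 1.* Log-concavity gives $\sqrt{q(y)q(y')}\le q((y+y')/2)$. So, for a fixed vector $b$,
$$\int\sqrt{q_0q_1}\le\frac{1}{\sqrt{\det S_0\det S_1}}\int q\Big(\frac{S_0^{-1}+S_1^{-1}}2\,y-b\Big)dy=\prod_i\frac{2\sqrt{\lambda_i}}{1+\lambda_i}.$$
Now apply Lemma 2.1(2) with $1-\xi>1/2$.

*Part 2 and the converse.* Part 2 is Theorem 2.3 with $U=\log(\sup q/q)$. The equality case there gives the converse at $\delta=0$. It extends to small $\delta$ because translation is continuous in total variation.

By the central limit theorem, $\sqrt N\log(Q_N(p_A)/Q_N(1/2))\to z$. So any fixed $D<z$ is certified for Laplace noise with $\bar\lambda=e^{D/\sqrt N}$ and $N$ large, while $\varepsilon\to0$. This shows that $z$ cannot be lowered.

*Part 3.* Part 1 bounds $\sum_i\log\cosh(h_i/2)$ in terms of $p_A$. This bounds each $|h_i|$, and then $D$. We may therefore assume that $\varepsilon>0$ is smaller than a constant depending on $p_A$.

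The matrix $S_0^{-1}S_1$ is diagonalizable. After an affine change of coordinates, $\mathbb P_0$ is the law of a log-concave vector $X$, and $\mathbb P_1$ is the law of $\Lambda X+b$ with $\Lambda=\operatorname{diag}(\lambda_i)$. Put $k=\lceil\varepsilon^{-3/2}\rceil$ and $\eta=\sqrt\varepsilon$.

*Step 1: blocks.* Sort the positive $h_i$ by decreasing absolute value. Cut them into consecutive blocks of sizes $k,k+1,k+2,\dots$. Do the same with the negative $h_i$. Pass to the marginal that omits the zeros and the last block of each sign if it is incomplete. This marginal is log-concave by Prékopa's theorem.

Let block $j$ have size $k_j$ and mean $\bar h_j$, and put $\bar D^2=\sum_jk_j\bar h_j^2$. The block following block $j$, complete or not, has at most $k_j+1$ entries, each bounded in absolute value by $|\bar h_j|$. Hence
$$D^2\le2k\varepsilon^2+(1+1/k)\bar D^2.\tag{2}$$
If no block remains, (2) already gives $D\le z$. Assume therefore that $\bar D>0$.

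*Step 2: symmetrization.* Write $y=(v,y')$, where $v$ collects the coordinates of block $j$. Replace $q_0(\cdot,y')$ and $q_1(\cdot,y')$ by their symmetric decreasing rearrangements. This operation has three properties.

- It preserves log-concavity. The set $\{(v,y',t):q_i(v,y')>e^{-t}\}$ is convex. By Brunn–Minkowski it stays convex when its $v$-sections are replaced by centered open balls of equal volume.
- It does not increase $\xi$. Concentric balls are nested, so the layer-cake formula shows that $\int\min(cq_0,q_1)$ does not decrease. Lemma 2.1(1) then applies.
- It replaces block $j$ of $\Lambda$ by $e^{\bar h_j}I$ and block $j$ of $b$ by zero. Indeed, the new sections depend only on volumes, which the affine map of that block multiplies by $e^{k_j\bar h_j}$.

Do this for each block in turn. Each step preserves the rotational symmetries gained earlier.

Let $Y_j$ be the norm of block $j$. Under the new $\mathbb P_0$, the vector $Y$ has density $g(y)\prod_jy_j^{k_j-1}$ on the positive orthant, with $g$ log-concave. Its law under the new $\mathbb P_1$ is obtained by multiplying each $Y_j$ by $e^{\bar h_j}$. We still have $\xi<1/2$.

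*Step 3: concentration.* Let $T$ be Gamma with shape $n\ge k$. Chernoff's inequality gives
$$\mathbb P\big(|\log(T/n)|>\eta/2\big)\le2e^{-n\eta^2/12}<1/2.$$
So the median of $\log T$ is within $\eta/2$ of $\log n$. The same bound therefore holds for deviations of $\log T$ from its median by more than $\eta$.

By Prékopa's theorem, the density of $Y_j$ is $y^{k_j-1}$ times a log-concave function. Lemma A.1, applied at the median $m_j$ of $Y_j$, transfers the bound to $\log Y_j$. Each block size occurs at most twice. Thus the box $K=\prod_j[e^{-\eta}m_j,e^\eta m_j]$ satisfies
$$\mathbb P_0(Y\notin K)\le4\sum_{n\ge k}e^{-n\varepsilon/12}\le\varepsilon.$$

*Step 4: the classifier.* Let $\mu$ be the $\mathbb P_0$-law of $Y$ conditioned on $K$. Use the coordinates $v_j=\sqrt{k_j-1}\,y_j/(e^\eta m_j)$. On $K$ we have $v_j^2\le k_j-1$, so the Hessian of $-\sum_j(k_j-1)\log v_j$ is at least $I$.

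Hence the density of $\mu$ is $e^{-\|v\|^2/2}$ times a log-concave function. For such measures, the $t$-neighborhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+t)$ (Bakry and Ledoux, 1996).

Put $L=\sum_jk_j\bar h_j\log y_j$. On $K$, it is $\kappa\bar D$-Lipschitz in $v$, where $\kappa=e^{2\eta}\sqrt{k/(k-1)}$. Passing from $\mathbb P_0$ to $\mathbb P_1$ shifts its law by $\bar D^2$.

Choose $s$ with $\mu(L\ge s)=p_B-\varepsilon$, and let $B=\{L\ge s\}$. Then $\mathbb P_0(B)\le p_B$, and so
$$\tfrac12>\mathbb P_1(B)=\mathbb P_0(L\ge s-\bar D^2)\ge(1-\varepsilon)\,\Phi\big(\Phi^{-1}(p_B-\varepsilon)+\bar D/\kappa\big).$$
This gives $\bar D\le z+O(\sqrt\varepsilon)$. By (2), $D^2\le z^2+O(\sqrt\varepsilon)$, with constants depending only on $p_A$. Since $z>0$, part 3 follows. ∎

**Proof of Theorem 2.4.** We cite two facts about an isotropic log-concave vector $X$ in any $\mathbb R^n$. All constants are absolute.

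- KLS (Bizeul et al., 2026): $\operatorname{Var}\phi(X)\le C_P\,\mathbb E\|\nabla\phi(X)\|^2$ for every locally Lipschitz $\phi$.
- Slicing (Klartag and Lehec, 2025): the density of $X$ is at most $C_0^n$, where we may take $C_0\ge1$.

Let $\phi$ be centered and $k\ge2$. Applying KLS to $|\phi|^{k/2}$ and using Hölder's inequality gives
$$\|\phi\|_k^2\le\|\phi\|_2^2+\tfrac14C_Pk^2\|\nabla\phi\|_k^2\le Ck^2\|\nabla\phi\|_k^2.$$
For a symmetric matrix $M$, apply this after centering to $\|MX\|$ and then to $\langle MX,X\rangle$. We obtain
$$\|\langle MX,X\rangle-\operatorname{tr}M\|_k\le C(k\|M\|_F+k^2\|M\|_{\rm op}).\tag{3}$$

The density $\tilde q=\min(q_0,q_1)/\omega$ is log-concave. Let $m$ be its mean and $\Sigma$ its covariance. The function $d$ is a congruence-invariant metric (Bhatia, 2007, Chapter 6). By symmetry and the triangle inequality, it suffices to bound $d(\Sigma_0,\Sigma)$. We may assume that $q_0$ is isotropic and $\Sigma=\operatorname{diag}(s_i)$.

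Take $k=2\log(e/\omega)$. Since $\tilde q\le q_0/\omega$, we have $\int|\phi|\tilde q\le2\|\phi\|_{L^k(q_0)}$ for every $\phi$. Linear functions give $\|m\|\le Ck$. Together with (3), this gives
$$\operatorname{tr}M(\Sigma-I)\le C(k\|M\|_F+k^2\|M\|_{\rm op}).$$
Choose $M=\operatorname{diag}(\min(s_i-1,1))$. The left side becomes $T=\sum_i\min((s_i-1)^2,|s_i-1|)$. Also $\|M\|_F^2\le T$ and $\|M\|_{\rm op}\le1$. Hence $T\le Ck^2$.

Let $C_1=C_0\sqrt{2\pi e}$. The eigenvalues $s_i\ge C_1^{-4}$ contribute at most $CT$ to $\sum_i\log^2s_i$.

Let $J$ index the remaining eigenvalues. By slicing, the marginal of $\tilde q$ on these coordinates has density at most $C_0^{|J|}/\omega$. Its entropy is at most that of the Gaussian with the same covariance. Therefore
$$\tfrac12\sum_J\log(1/s_i)\le|J|\log C_1+\log(1/\omega)\le\tfrac14\sum_J\log(1/s_i)+\log(1/\omega).$$
So these eigenvalues contribute at most $4k^2$, and $d(\Sigma_0,\Sigma)\le Ck$. The last claim of the theorem follows from Lemma 2.1(3). ∎

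**Proof of Theorem 2.5.** Apply the map $y\mapsto S_0^{-1/2}(y-x_1)$. The two laws become those of $X$ and $O\Lambda O^\top X'$, where $X$ and $X'$ have densities and are independent of $O$.

Let $\tilde\Lambda=\Lambda/\bar\lambda$, let $G$ be standard Gaussian, and let $K=\{y:\|\tilde\Lambda^{-1}y\|<\|y\|\}$. Since $\det\tilde\Lambda=1$, the cone $K$ is exactly where the density $\gamma_1$ of $\tilde\Lambda G$ exceeds the density $\gamma_0$ of $G$.

Take $B=OK$. The directions of $O^\top X$ and $O^\top X'$ are uniform, so
$$\mathbb E_O[\mathbb P_0(B)+\mathbb P_1(B^c)]=\mathbb P(G\in K)+\mathbb P(\tilde\Lambda G\notin K)=\int\min(\gamma_0,\gamma_1).$$
This is at most $\int\sqrt{\gamma_0\gamma_1}=\prod_i\cosh(h_i-\log\bar\lambda)^{-1/2}$. Lemma 2.1(3) and Markov's inequality finish the proof. ∎

For the Gaussian criterion we need a coupling.

**Lemma A.2.** *Let $X=\sum_i[\alpha_iG_i+\mu_i(G_i^2-1)]$ have variance $v^2>0$, where $G$ is standard Gaussian. Put $\mu^*=\max_i|\mu_i|$. There is a coupling of $X$ with $X'\sim\mathcal N(0,v^2)$ such that $\|X-X'\|_k\le\sqrt2\,k\mu^*$ for all $k\ge2$.*

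*Proof.* Let $W$ be a Brownian motion. Itô's formula and Hölder's inequality give, for any constant $c$ (Zakai, 1967),
$$\Big\|c+\int_0^1H_s\cdot dW_s\Big\|_k^2\le c^2+(k-1)\int_0^1\|H_s\|_k^2\,ds.\tag{4}$$

Take $G=W_1$ and $M=\operatorname{diag}(\mu_i)$, and put $A_s=\|\alpha+2MW_s\|$. Then
$$X=\int_0^1(\alpha+2MW_s)\cdot dW_s=\int_0^1A_s\,d\tilde W_s,$$
where $\tilde W$ is a scalar Brownian motion by Lévy's characterization. Put $a_s=\|A_s\|_2$ and $X'=\int_0^1a_s\,d\tilde W_s$. Then $X'\sim\mathcal N(0,v^2)$.

The variable $A_s$ is a $2\mu^*$-Lipschitz function of $W_s$. So its martingale representation on $[0,s]$ has an integrand of norm at most $2\mu^*$. In particular,
$$(a_s-\mathbb EA_s)^2\le\operatorname{Var}A_s\le4s\mu^{*2}.$$
By (4), $\|A_s-a_s\|_k^2\le4ks\mu^{*2}$. A second use of (4) gives $\|X-X'\|_k^2\le2k(k-1)\mu^{*2}$. ∎

**Proof of Theorem 3.1.** The case $\Delta=0$ is trivial. Otherwise normalize to $\mathbb P_0=\mathcal N(0,I)$ and $\mathbb P_1=\mathcal N(b,\Lambda^2)$, where $b=S_0^{-1}\delta$.

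Let $L=\log(q_1/q_0)$, and let $\mathbb P_t$ have density proportional to $q_0e^{tL}$ for $t\in[0,1]$. This law is Gaussian with precisions $\pi_i=1-t+t\lambda_i^{-2}$. Under it, $X=L-\mathbb E_tL$ has the form in Lemma A.2, with
$$\alpha_i=b_i\lambda_i^{-2}\pi_i^{-3/2},\qquad\mu_i=\frac{1-\lambda_i^{-2}}{2\pi_i},\qquad\mu^*\le\frac{e^{2\varepsilon}-1}2.$$

Let $v_t^2=\sum_i(\alpha_i^2+2\mu_i^2)$ be its variance, and put $\ell=\int_0^1v_t\,dt$. We have $\int_0^1\alpha_i\,dt=2b_i/(1+\lambda_i)$ and $\int_0^1\mu_i\,dt=h_i$. Minkowski's inequality therefore gives $\ell\ge e^{-\varepsilon}\Delta$. In the other direction,
$$\ell^2\le\int_0^1v_t^2\,dt=\mathbb E_1L-\mathbb E_0L=\sum_i\Big(b_i^2\,\frac{1+\lambda_i^{-2}}2+2\sinh^2h_i\Big)\le e^{2\varepsilon}\Delta^2.$$

Let $B$ be the superlevel set of $L$ with $\mathbb P_0(B)=p_B$. Write $p(t)=\mathbb P_t(B)=\Phi(-u(t))$, so that $u(0)=z$ and $p(1)=\xi$. The derivative $p'(t)=\mathbb E_t[X\mathbf 1_B]$ is positive. It equals the largest value of $\mathbb E[X\mathbf 1_E]$ over events $E$ of probability $p(t)$.

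For $X'\sim\mathcal N(0,v_t^2)$ that largest value is $v_t\varphi(u)$, where $\varphi=\Phi'$. By Hölder's inequality and Lemma A.2,
$$|u'+v_t|\,\varphi(u)\le\sqrt2\,k\mu^*p^{1-1/k}.$$

Suppose that $0\le u\le z$, and take $k=2+u^2/2$. The Mills bound $p/\varphi(u)\le\min(\sqrt{\pi/2},1/u)$ gives $p\le2\varphi(u)/\sqrt k$. Hence
$$p^{1-1/k}\le\frac{2\varphi(u)}{\sqrt k}\Big(\sqrt{\pi k/2}\;e^{k-2}\Big)^{1/k}\le\frac{6\varphi(u)}{\sqrt k}.$$
It follows that $|u'+v_t|\le6\mu^*\sqrt{4+u^2}\le\tau$ for as long as $u\ge0$.

If $x_1$ is not certified, then $u$ reaches $0$ by time $1$, so $z\le\ell+\tau$. If $x_1$ is certified, then $u>0$ on $[0,1]$, so $z>\ell-\tau$. The two bounds on $\ell$ give both claims. ∎

**Proof of Corollary 3.2.** Suppose that $w=w_n\le1/20$, $\varepsilon\le\Delta/\sqrt{2n}$ and $\Delta\le1.5z$. Then $\varepsilon\le1.061w\le0.054$. This gives $e^\varepsilon-1\le1.1w$ and $e^{2\varepsilon}-1\le2.12\varepsilon$, and so $\tau\le4.5w\Delta$. Whenever $\varepsilon\le\Delta/\sqrt{2n}$, Theorem 3.1 thus yields
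$$\Delta\le\frac z{1+6w}\ \Rightarrow\ \text{certified},\qquad\Delta=\frac z{1-6w}\ \Rightarrow\ \text{not certified}.\tag{5}$$
For scalar scales this applies with $n=N$. Semi-elasticity gives $\Delta\le z\|\delta\|/R_N$, with equality at $\sigma_1=\sigma_0e^{r\|\delta\|}$. ∎

**Proof of Theorem 3.3.** Reveal the precision $\chi/(\nu\sigma_i^2)$ together with the noisy input. This can only increase $\xi$. The precision is Gamma with shape $\nu/2$ and rate $\nu\sigma_i^2/2$. Given its value $\theta$, the input is $\mathcal N(x_i,I/\theta)$.

Let $L$ be the log-likelihood ratio of the enlarged pair, and put $a=\|\delta\|^2/(\nu\sigma_0^2)$. In $\mathbb E_0e^{tL}$, integration over the input gives the factor $e^{-t(1-t)\theta\|\delta\|^2/2}$. Integration over $\theta$ then gives
$$\mathbb E_0e^{tL}=\Big(\frac{\lambda^{2t}}{1-t+t\lambda^2+t(1-t)a}\Big)^{\nu/2}\tag{6}$$
whenever the denominator is positive. By Cauchy–Schwarz, $\xi^2\le p_B\,\mathbb E_0e^{2L}$. This proves part 1.

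For part 2, put $h=\log\lambda$. Define $\zeta\ge|h|$ by $\cosh\zeta=\cosh h+a/(2\lambda)$, and let $m_\pm=e^{h\pm\zeta}$. The right side of (6) factors as
$$\prod_\pm\Big(\frac{m_\pm^t}{1-t+tm_\pm}\Big)^{\nu/2}.$$
This is also $\mathbb E_0e^{tL}$ for the Gaussian pair
$$\mathcal N(0,I_{2\nu}),\qquad\mathcal N\big(0,\operatorname{diag}(m_+^{-1}I_\nu,\,m_-^{-1}I_\nu)\big).$$
The values for $t\in[0,1]$ determine the law of $L$ under the first measure. Both pairs are mutually absolutely continuous, so they have the same $\xi$.

For the Gaussian pair, $\Delta^2=\nu(h^2+\zeta^2)$ and $\varepsilon=(|h|+\zeta)/2\le\Delta/\sqrt{2\nu}$. From $\cosh\zeta-\cosh h\ge(\zeta^2-h^2)/2$ we get $\zeta^2\le h^2+a/\lambda$. Therefore
$$\Delta^2\le e^{|h|}\big(2\nu h^2+\|\delta\|^2/\sigma_0^2\big).$$

Now let $w=w_\nu$, $\|\delta\|\le R_\nu/(1+7w)$ and $|h|\le r\|\delta\|$. The bracket is at most $z^2/(1+7w)^2$, and in particular $|h|\le w/\sqrt2$. Hence
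$$\Delta\le\frac{(1+w/2)\,z}{1+7w}\le\frac z{1+6w}.$$
By (5) with $n=\nu$, the point $x_1$ is certified. ∎
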